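# The optimal rate of $\ell^2$-loss training for holomorphic operators between Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Solution operators of parametric PDEs often take values in Banach spaces, and they are commonly learned by minimizing the mean squared norm of the residual. For holomorphic operators with summability exponent $0<p<1$, Adcock, Dexter and Moraga proved generalization bounds for this procedure that exceed the Hilbert-space bounds by a factor $m^{1/2}$, where $m$ is the number of samples. They asked whether this factor can be removed. We determine how much of it can, up to log terms.

For their networks, none of it can. We construct a linear operator into a reflexive space for which every minimizer has Bochner $L^2$ error of order $m^{3/2-1/p}$ on noiseless data. Training therefore diverges when $p>2/3$. We then optimize over all stable architectures whose hidden layers are described by $m^{1+o(1)}$ bits. In the Pettis norm, the factor $m^{1/2}$ remains necessary. In the uniform norm, it can be reduced to $m^{(1-p)/(2-p)}$ and no further. The resulting rate is attained by a new family of tanh networks, and it is polynomially slower than that of linear least squares.

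## 1 Introduction

Operator learning builds surrogates for maps $F:\mathcal X\to\mathcal Y$ between function spaces from few evaluations. For parametric PDEs, one typically has $F=f\circ\iota$, where $\iota$ extracts a sequence of parameters and $f$ is holomorphic in them. The strength of the holomorphy is measured by an exponent $0<p<1$.

Adcock, Dexter and Moraga [1] constructed Deep Neural Networks (DNNs) for which $\ell^2$-loss minimization on $m$ random samples gives, up to log terms,

$$
|||f-\hat f|||\lesssim m^{\theta+1/2-1/p},\qquad \|f-\hat f\|_\infty\lesssim m^{\theta+1-1/p}. \tag{1.1}
$$

Here $|||\cdot|||$ is the Pettis $L^2$-norm. For Hilbert spaces they obtain the optimal value $\theta=0$, and for general Banach spaces they obtain $\theta=1/2$. They suggest that the difference comes from the proof and pose its removal as an open problem [1, §6]. They also doubt the sharpness of the Bochner $L^2$ bound implied by the second estimate [1, §3].

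### 1.1 Contributions

Set

$$
\gamma=\frac{2(1-p)^2}{p(2-p)}=\frac1p-1-\frac{1-p}{2-p}.
$$

1. (Theorem 3.1) We construct tanh DNNs of the same size as in [1] for which unregularized training has uniform error $m^{-\gamma}$ in every Banach space. This converges for all $p<1$.
2. (Theorem 4.1) We show that no stable architecture of comparable complexity does better, even in the Bochner $L^1$-norm, and that none improves the Pettis bound in (1.1). One space and one linear operator serve for all architectures and all large $m$.
3. (Theorem 4.2) We show that the Pettis, Bochner and uniform bounds of [1] are all sharp for the networks used there.

Up to log terms, the worst-case errors are as follows.

| Method | Pettis $L^2$ | Bochner $L^2$ and $L^\infty$ |
|---|---|---|
| Training the DNNs of [1] (sharp) | $m^{1-1/p}$ | $m^{3/2-1/p}$ |
| Training the best stable architecture (sharp) | $m^{1-1/p}$ | $m^{-\gamma}$ |
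| Linear least squares (upper bounds) | $m^{1/2-1/p}$ | $m^{1-1/p}$ |

At $p=2/3$, the last column reads $1$, $m^{-1/4}$ and $m^{-1/2}$.

### 1.2 Relation to previous work

The rates $m^{2-1/p}$ and $m^{(1-1/p)/2}$ for training Banach-valued DNNs were shown in [2] for $p\le1/2$. To our knowledge, (1.1) is the best previous result for $\ell^2$-loss training in general Banach spaces. The lower bounds in [1, 3] apply to all algorithms and give the Hilbert rates. Recent sharp minimax results [14] concern Hilbert spaces and statistical noise; see [8] for a survey. Our lower bounds concern the training procedure, and the last row of the table shows that no minimax argument can produce them.

Empirical risk minimization is known to fail for specially designed convex losses [9, 12, 17]. From [17] we borrow the device of a small term that forces the choice of a bad minimizer. Here the loss must be a squared norm, the data are exact values of a linear map, and the hypothesis class may be chosen after the example.

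Our leave-one-out argument uses strong convexity in the manner of [7]. The regularizing effect of noisy or spiky features is known for the Euclidean loss [6, 13], and it motivates the architecture in Theorem 3.1. Legendre coefficient estimates and polynomial emulation are taken from [1].

## 2 Notation, assumptions and setup

### 2.1 Notation

Let $D=[-1,1]^{\mathbb N}$ carry the uniform probability measure $\varrho$, and let $X_i=(X_{ij})_{j\ge1}$, $i=1,\dots,m$, be independent samples from $\varrho$. For a real Banach space $\mathcal Y$ and a continuous $g:D\to\mathcal Y$, write

$$
\|g\|_\infty=\sup_{x\in D}\|g(x)\|,\qquad 
|||g|||=\sup_{\|y^*\|\le1}\|y^*(g)\|_{L^2_\varrho},\qquad 
\|g\|_m^2=\frac1m\sum_{i=1}^m\|g(X_i)\|^2 .
$$

We also use $\|\cdot\|_m$ for vectors in $\mathcal Y^m$.

For a nonnegative sequence $\boldsymbol b\in\ell^1$, let $\mathcal R(\boldsymbol b)$ be the union of the Bernstein polyellipses whose parameters $\rho_j\ge1$ satisfy $\sum_j((\rho_j+\rho_j^{-1})/2-1)b_j\le1$. As in [1], $\mathcal H(\boldsymbol b)$ consists of the continuous $f:D\to\mathcal Y$ with a holomorphic extension to $\mathcal R(\boldsymbol b)$ bounded by one. The space $\ell^p_{\mathsf M}$ consists of the sequences with a nonincreasing majorant in $\ell^p$.

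### 2.2 Assumptions and setup

We take the parameters to be uniformly distributed and the encoder to return them exactly, as in [1, §A.1 and Rem. C.1]. Learning $F$ then amounts to learning $f\in\mathcal H(\boldsymbol b)$ from the data $Y_i=f(X_i)+E_i$.

An *architecture* is a finite family $\Phi$ of finite-dimensional spaces $V\subset C(D)$, chosen before sampling. Each $V$ is spanned by the features produced by one choice of hidden weights. The output layer is unconstrained. If $\widetilde{\mathcal Y}\subseteq\mathcal Y$ is the range of the decoder, the training problem is

$$
\min\Big\{\frac1m\sum_{i=1}^m\|Y_i-g(X_i)\|^2:\ g\in V\otimes\widetilde{\mathcal Y},\ V\in\Phi\Big\}. \tag{2.1}
$$

A *$\tau$-minimizer* has loss within $\tau^2$ of the infimum. We put $\zeta=\tau+\|E\|_m$.

**Definition 2.1.** A space $V$ is *stable* on the sample if

$$
\|g\|_\infty^2\le\frac14\sum_{i=1}^m|g(X_i)|^2,\qquad\forall g\in V. \tag{2.2}
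$$

By duality, (2.2) then holds for all $g\in V\otimes\mathcal Y$, with norms in place of absolute values.

### 2.3 Discussion of assumptions

The networks of [1, Thm. 3.1] form an architecture with $\log|\Phi|\lesssim m$. More generally, a network with $P$ trainable hidden parameters of $B$ bits each has $\log|\Phi|\le PB$. Fixed hidden parameters do not count, and the activation function and depth are unrestricted.

Stability is a consequence of any guarantee of the form proved in [1]. The uniform bound there holds for every $\tau$-minimizer and has the additional term $\sqrt{m/L}\,\zeta$, where $L\ge\log^4m$. Suppose that such a bound holds with any coefficient $K$ in front of $\zeta$. Take $\mathcal Y=\mathbb R$, $f=0$ and $E=0$. For $g\in V$ and $t>0$, the function $tg$ is a $t\|g\|_m$-minimizer. Letting $t\to\infty$ gives $\|g\|_\infty\le K\|g\|_m$. Hence every $V\in\Phi$ is stable once $K\le\sqrt m/2$.

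## 3 Main results I: upper bounds

**Theorem 3.1 (An improved architecture).** *Let $0<p<1$, $\boldsymbol b\in\ell^p$, $0<\delta\le1$ and $k=m/\log^3m$. For all sufficiently large $m$, there is a fixed tanh DNN of width $\lesssim k^{1+\delta}$ and depth $\lesssim\log k$ whose outputs span a space $V$ with the following properties, with probability at least $1-1/m$.*

*The space $V$ is stable. For every Banach space $\mathcal Y$, every $f\in\mathcal H(\boldsymbol b)$ with values in a closed subspace $\widetilde{\mathcal Y}$, and arbitrary noise, every $\tau$-minimizer of (2.1) with $\Phi=\{V\}$ satisfies*

$$
|||f-\hat f|||\lesssim k^{1-1/p}+\zeta,\qquad 
\|f-\hat f\|_\infty\lesssim k^{-\gamma}\log m+\frac{\sqrt m}{\log m}\,\zeta .
$$

*The constants depend only on $\boldsymbol b$, $p$ and $\delta$.*

An inexact decoder is covered by applying the theorem to a multiple of $\mathcal Qf$, where $\mathcal Q$ is the linear encoding-decoding map, and counting $f-\mathcal Qf$ as noise.

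For comparison, we record what happens when the scalar least-squares formula is applied directly to Banach-valued data. This is a routine consequence of the method of [15], which was used for Hilbert-valued functions in [3].

**Proposition 3.2 (Linear least squares).** *Let $p$, $\boldsymbol b$ and $k$ be as above, with $m$ large. There is an estimator, linear in the data, that with probability at least $1-1/m$ satisfies*

$$
|||f-\hat f|||\lesssim k^{1/2-1/p},\qquad\|f-\hat f\|_\infty\lesssim k^{1-1/p}
$$

*for noiseless data, every Banach space $\mathcal Y$ and every $f\in\mathcal H(\boldsymbol b)$.*

In a Hilbert space, this estimator solves a problem of the form (2.1). In a Banach space it generally does not.

## 4 Main results II: lower bounds

In §C.1 we construct a separable, reflexive Banach space $\mathcal Y_*$. It has finite-dimensional subspaces $\mathcal Y^{(J)}$ that are the ranges of norm-one projections converging strongly to the identity. For each $0<p<1$, we also construct a nonincreasing $\boldsymbol b$ with $\|\boldsymbol b\|_p=1$ and a linear map $f_*\in\mathcal H(\boldsymbol b)$ with values in $\mathcal Y_*$.

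In the next two theorems, the data are $Y_i=f_*(X_i)$ and $M=m+\log|\Phi|$. The space $\widetilde{\mathcal Y}$ is either $\mathcal Y_*$ or any $\mathcal Y^{(J)}$ with $2^J\ge2C_0M$, where $C_0$ is a universal constant. In particular, the decoding error may be arbitrarily small.

**Theorem 4.1 (All stable architectures).** *For each $0<p<1$, there is a constant $C$ such that the following holds for all $m\ge C$ and every architecture $\Phi$, with probability at least $1-e^{-m}$. For every stable $V\in\Phi$, every minimizer $\hat f$ of the loss over $V\otimes\widetilde{\mathcal Y}$ satisfies*

$$
|||f_*-\hat f|||\ge\frac{M^{1-1/p}}{\log^CM},\qquad 
\varrho\Big\{x:\|f_*(x)-\hat f(x)\|\ge\frac{M^{-\gamma}}{\log^CM}\Big\}\ge\frac12 .
$$

Minimizers exist, by convexity and reflexivity. The conclusion holds however $V$ is selected from the stable members of $\Phi$.

**Theorem 4.2 (The networks of [1]).** *Fix $0<p<1$, $\delta>0$ and $0<\epsilon<1$, and let $\Phi$ be the architecture constructed in the proof of [1, Thm. 3.1]. There are $c,C>0$ such that, for all sufficiently large $m$ and with probability at least $1-\epsilon$, every minimizer of (2.1) satisfies*

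$$
|||f_*-\hat f|||\ge\frac{m^{1-1/p}}{\log^Cm},\qquad 
\varrho\Big\{x:\|f_*(x)-\hat f(x)\|\ge\frac{m^{3/2-1/p}}{\log^Cm}\Big\}\ge c .
$$

Up to log terms, the Bochner $L^2$ error is thus a full factor $m$ above the Hilbert rate. It tends to infinity when $p>2/3$.

To summarize, fix $p$. Call $(\theta_2,\theta_\infty)$ *attainable* if, for each $\boldsymbol b\in\ell^p_{\mathsf M}$, there are architectures with $\log|\Phi_m|\le m^{1+o(1)}$ and the following property. For every $\mathcal Y=\widetilde{\mathcal Y}$, every $f\in\mathcal H(\boldsymbol b)$ and all large $m$, with probability at least $3/4$, all $\tau$-minimizers for all $\tau\ge0$ satisfy

$$
|||f-\hat f|||\le m^{\theta_2+1/2-1/p+o(1)}+O(1)\zeta,\qquad 
\|f-\hat f\|_\infty\le m^{\theta_\infty+1-1/p+o(1)}+o(\sqrt m)\zeta .
$$

The result of [1] shows that $(1/2,1/2)$ is attainable.

**Corollary 4.3 (Optimal exponents).** *The pair $(\theta_2,\theta_\infty)$ is attainable if and only if*

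$$
\theta_2\ge\frac12\qquad\text{and}\qquad\theta_\infty\ge\frac{1-p}{2-p}.
$$

*Proof.* Sufficiency is Theorem 3.1. Conversely, §2.3 shows that all $V\in\Phi_m$ are stable with probability at least $3/4$ for large $m$. This event, the assumed bounds for $f_*$ and the conclusion of Theorem 4.1 hold together with positive probability. Compare exponents. ∎

## 5 Conclusions and limitations

Minimizing a squared Banach norm has a polynomial cost. A better architecture removes part of that cost, and Corollary 4.3 identifies how much.

There are four limitations. First, $\mathcal Y_*$ is built for the purpose and its blocks have very large dimension. We make no claim about the $L^4$ spaces in the experiments of [1]. Second, the assertion that *every* minimizer is bad uses an exponentially small term in the norm, so it does not cover all approximate minimizers. Sharpness of (1.1) requires only one bad minimizer. Third, we do not treat unquantized trainable hidden layers or the interpolating networks of [1, Thm. 3.2]. Finally, our architecture depends on $\boldsymbol b$ and $p$. Theorem 4.1 allows this dependence, but we do not know whether a problem-agnostic architecture can attain $m^{-\gamma}$.

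## A Overview of the proofs

### A.1 Additional notation

Throughout, $s=1/p>1$, so that $\gamma=(s-1)^2/(s-1/2)$, and $m$ is sufficiently large. Let $\Psi_\nu$ be the orthonormal tensor Legendre polynomials and $u_\nu=\|\Psi_\nu\|_\infty=\prod_j\sqrt{2\nu_j+1}$. The total degree of $\Psi_\nu$ is at most $u_\nu^2$. We use three known facts.

**(F1)** [1, §D.7] For $\boldsymbol b\in\ell^p$ and $a>0$, there are $d_\nu>0$ with $\sum_\nu u_\nu^ad_\nu^p<\infty$ such that the Legendre coefficients of every $f\in\mathcal H(\boldsymbol b)$, in every Banach space, satisfy $\|c_\nu\|\le d_\nu$.

**(F2)** [1, §D.5] Finitely many Legendre polynomials of total degree at most $d$ can each be approximated uniformly, to any accuracy, by tanh DNNs of a common width $\lesssim d$ and depth $\lesssim\log(2d)$.

**(F3)** [11, Thm. 1] If $n$ orthonormal functions have sum of squares bounded by $K$, their empirical Gram matrix has spectrum in $[1/2,3/2]$ with probability at least $1-2ne^{-m/(10K)}$.

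### A.2 The main ideas

In a norm close to $\ell^1$, the unresolved variables leave a residual of size $m^{1-s}$ at every sample. If the norm also involves a maximum, other output coordinates can move by this amount at no cost. A space that resolves $n$ linear functions amplifies this freedom by $\sqrt n$ at a new point.

An architecture can suppress the amplification beyond the first $n$ features by attaching spikes to the remaining ones. This leaves an error $n^{1-s}$. Balancing $\sqrt n\,m^{1-s}$ against $n^{1-s}$ gives $m^{-\gamma}$, in both the upper and the lower bound.

## B Proofs of Theorem 3.1 and Proposition 3.2

### B.1 Proof of Theorem 3.1

*Step 1: Setup.* Let $\omega_\nu=u_\nu^{2/\delta}$ and take $d_\nu$ from (F1) with $a=2/\delta$. Enumerate the multi-indices by $j=1,2,\dots$ so that $u_jd_j/\omega_j$ is nonincreasing, and put $W_j=\omega_1+\dots+\omega_j$. Then $W_j(u_jd_j/\omega_j)^p\le\sum_i\omega_id_i^p$. Together with comparison of sums and integrals, this gives

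$$
u_jd_j\lesssim\omega_jW_j^{-s},\qquad 
\sum_{W_j>y}\omega_jW_j^{-a}\le\frac{a\,y^{1-a}}{a-1},\qquad 
\sum_{W_j\le k}\frac{\omega_j}{W_j}\le\ell:=1+\log k \tag{B.1}
$$

for all $a>1$ and $y\ge1$. Define

$$
\lambda=k^{1-s},\qquad n=k^{(s-1)/(s-1/2)},\qquad S=\{j:W_j\le k\},\qquad T=\{j:n<W_j\le k\}.
$$

Thus $\lambda\sqrt n=n^{1-s}=k^{-\gamma}$. For $j\in T$, set

$$
\pi_j=\frac{\omega_j}{\ell W_j},\qquad H_j=\frac{\lambda u_jW_j^s}{\omega_j}.
$$

Choose a variable $x_*$ on which no $\Psi_j$, $j\in S$, depends. Since $\sum_T\pi_j\le1$, there are disjoint intervals $I_j\subset[-1,1]$ of probability $\pi_j$. Let $\chi_j(x)$ equal $1$ or $-1$ when $x_*$ lies in the left or right half of $I_j$, respectively, and zero otherwise. We first analyze the features

$$
\phi_j=\Psi_j+H_j\chi_j,\qquad j\in S,
$$

where the terms involving $H_j$ are omitted for $j\notin T$.

*Step 2: A discrete inequality.* The system $\{\Psi_j\}_{S}\cup\{\chi_j/\sqrt{\pi_j}\}_{T}$ is orthonormal, and its sum of squares is at most $(1+\ell)k\lesssim m/\log^2m$. Hence the conclusion of (F3) holds with probability at least $1-1/(2m)$. On this event, the fraction of samples with $x_*\in I_j$ lies in $[\pi_j/2,3\pi_j/2]$, and

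$$
\sum_S(1+\pi_jH_j^2)a_j^2\le2\Big\|\sum_Sa_j\phi_j\Big\|_m^2,\qquad\forall a\in\mathbb R^S. \tag{B.2}
$$

By (B.1),

$$
\sum_S\frac{u_j^2}{1+\pi_jH_j^2}\le n+\ell\lambda^{-2}\sum_T\omega_jW_j^{1-2s}\lesssim\ell n .
$$

Let $g=\sum_Se_j\phi_j$ with $e_j\in\mathcal Y$. Apply (B.2) and the Cauchy–Schwarz inequality to $y^*(g)$, and take the supremum over $\|y^*\|\le1$. For every $S'\subseteq S$, we get

$$
|||g|||+\max_j\|e_j\|\lesssim\|g\|_m,\qquad 
\Big\|\sum_{S'}e_j\Psi_j\Big\|_\infty\lesssim\sqrt{\ell n}\,\|g\|_m. \tag{B.3}
$$

*Step 3: The polynomial part of the error.* Let $f^\circ=\sum_Sc_j\phi_j$, where the $c_j$ are the Legendre coefficients of $f$. The $\chi_j$ have disjoint supports, so (B.1) gives

$$
\|f-f^\circ\|_\infty\le\sum_{j\notin S}u_jd_j+\max_TH_jd_j\lesssim\lambda. \tag{B.4}
$$

Let $\hat f=\sum_S\hat c_j\phi_j$ be a $\tau$-minimizer, and put $e_j=\hat c_j-c_j$ and $R=\lambda+\zeta$. Comparison with $f^\circ$ gives $\|\hat f-Y\|_m\lesssim R$, and hence $\|\hat f-f^\circ\|_m\lesssim R$. Now (B.3) yields the Pettis bound, the estimate $\|e_j\|\lesssim R$, and

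$$
B:=\|f-f^\circ\|_\infty+\max_{S'\subseteq S}\Big\|\sum_{S'}e_j\Psi_j\Big\|_\infty\lesssim\sqrt{\ell n}\,R .
$$

*Step 4: The spikes.* Fix $j\in T$ and set $h=H_j\|e_j\|$. We compare $\hat f$ with the competitor $\hat f-e_j\phi_j$.

On the samples with $x_*\notin I_j$, the two differ by $e_j\Psi_j$. Since $\|e_j\Psi_j\|_m\lesssim\|e_j\|\lesssim R$, this part of the loss increases by at most $CR\|e_j\|$.

At a sample with $x_*\in I_j$, the competitor has squared residual at most $(B+\|E_i\|)^2$. That of $\hat f$ is at least $h^2/2-(B+\|E_i\|)^2$. Since $\hat f$ is a $\tau$-minimizer, we deduce that

$$
\pi_jh^2\lesssim\pi_jB^2+\zeta^2+Rh/H_j .
$$

Now $1/\pi_j\le\ell k$ and $1/(\pi_jH_j)\le\ell n^{1-s}/\lambda=\ell\sqrt n$. Therefore $h\lesssim\ell\sqrt n\,R+\sqrt{\ell k}\,\zeta$. Using (B.4) and $\ell n\lesssim k$, we obtain

$$
\Big\|f-\sum_S\hat c_j\Psi_j\Big\|_\infty+\max_TH_j\|\hat c_j\|\lesssim\ell k^{-\gamma}+\sqrt{\ell k}\,\zeta. \tag{B.5}
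$$

*Step 5: Emulation by tanh DNNs.* Let $\eta=e^{-m}$. The $\Psi_j$, $j\in S$, have degree at most $k^\delta$. Replace them by networks $\widetilde\Psi_j$ from (F2) with $\sum_S\|\widetilde\Psi_j-\Psi_j\|_\infty\le\eta/(4m)$.

Let $\sigma$ be the map $t\mapsto\tanh(At)$, iterated once per hidden layer. In the definition of $\chi_j$, replace the indicator of each half-interval $[a,a')$ by $(\sigma(x_*-a)-\sigma(x_*-a'))/2$. Since $\sigma$ is increasing and bounded by one, the resulting functions satisfy $\sum_T|\tilde\chi_j|\le1$. They converge to $\chi_j$ in $L^2_\varrho$ as $A\to\infty$.

Put $\tilde\phi_j=\widetilde\Psi_j+H_j\tilde\chi_j$, with $A$ so large that $\sum_S\|\tilde\phi_j-\phi_j\|_{L^2_\varrho}\le\eta/(2m)$. Let $V$ be their span. The width and depth bounds follow from $|S|\le k$. By Markov's inequality, $\sum_S\|\tilde\phi_j-\phi_j\|_m\le\eta$ with probability at least $1-1/(2m)$. Then (B.3) gives

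$$
\Big\|\sum_Sa_j(\tilde\phi_j-\phi_j)\Big\|_m\lesssim\eta\Big\|\sum_Sa_j\phi_j\Big\|_m,\qquad\forall a\in\mathcal Y^S. \tag{B.6}
$$

Since $\|Y\|_m+\tau\le1+\zeta$, the losses for the two sets of features differ by $O(\eta(1+\zeta)^2)$ whenever either is at most $\|Y\|_m^2+\tau^2$. This covers every $\tau$-minimizer and every competitor that is at least as good as zero.

The coefficients of a $\tau$-minimizer over $V\otimes\widetilde{\mathcal Y}$ are therefore $O(1+\zeta)$. They also satisfy Steps 3 and 4 with $\zeta$ replaced by $2\zeta+e^{-m/3}$. The Pettis bound follows from the $L^2_\varrho$ closeness of the features. The uniform bound follows from (B.5) and $\sum_T|\tilde\chi_j|\le1$.

Finally, for scalar coefficients, (B.2) and (B.6) give

$$
\Big\|\sum_Sa_j\tilde\phi_j\Big\|_\infty\le2\sum_Su_j|a_j|+\max_TH_j|a_j|\lesssim\sqrt{\ell k}\,\Big\|\sum_Sa_j\tilde\phi_j\Big\|_m .
$$

Since $\ell k=o(m)$, the space $V$ is stable. ∎

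### B.2 Proof of Proposition 3.2

Use Step 1 with $\delta=1$. Let $\hat f=\sum_S\hat c_j\Psi_j$, where $\hat c$ is obtained by applying the pseudoinverse of $(\Psi_j(X_i))_{i,j}$ to the data. This map commutes with linear functionals. It therefore suffices to prove the bounds simultaneously for all scalar $f\in\mathcal H(\boldsymbol b)$.

Let $f_S=\sum_Sc_j\Psi_j$. Then $f-f_S=\langle a,\xi(\cdot)\rangle$, where $a_j=c_j\sqrt{u_j/d_j}$ and $\xi_j=\sqrt{d_j/u_j}\,\Psi_j$ for $j\notin S$. By (B.1), $\|a\|_2^2$ and $\|\xi(x)\|_2^2$ are $O(k^{1-s})$, and $\|\mathbb E\,\xi\xi^\top\|\lesssim k^{-s}$.

We use the dimension-free estimate [16, Lem. 1]. For i.i.d. vectors with squared norm at most $K$ and second-moment operator of norm at most one, the empirical second-moment operator has norm at most two with probability at least $1-4m^2e^{-m/(24K)}$. After rescaling $\xi$, this applies with $K\lesssim k$. Hence

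$$
\|f-f_S\|_m+\|f-f_S\|_{L^2_\varrho}\lesssim k^{1/2-s}
$$

for all such $f$. By (F3), $\|\hat f-f_S\|_{L^2_\varrho}\le\sqrt2\|f-f_S\|_m$. Both claims now follow from $\|\hat f-f_S\|_\infty\le\sqrt k\|\hat f-f_S\|_{L^2_\varrho}$ and $\|f-f_S\|_\infty\lesssim k^{1-s}$. ∎

## C Proof of Theorem 4.1

### C.1 Construction of the space and the operator

Fix $N\ge4$ and set $r=1+1/\log N$ and $\eta=e^{-N}$. On $\mathbb R^N$ we have $\|z\|_1/e\le\|z\|_r\le\|z\|_1$.

Let $\mathcal Q_N$ be the set of seminorms on $\mathbb R^N\times\mathbb R$ with $q(w,y)\le\|w\|_2+|y|$. By the Arzelà–Ascoli theorem, there is a finite set $\Gamma\subset\mathcal Q_N$ such that each $q\in\mathcal Q_N$ has some $q'\in\Gamma$ with

$$
|q(w,y)-q'(w,y)|\le\eta(\|w\|_2+|y|),\qquad\forall(w,y). \tag{C.1}
$$

Let $\mathcal Y_N=\mathbb R^N\times\mathbb R^N\times\mathbb R^\Gamma$, with the norm

$$
\|(z,w,v)\|^2=\max\{\|z\|_r,\|v\|_\infty\}^2+\|w\|_2^2+\frac\eta{|\Gamma|}\sum_{q\in\Gamma}q(w,v_q)^2. \tag{C.2}
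$$

Define $\mathcal Y_*$ as the $\ell^2$-sum of the blocks $\mathcal Y_{2^l}$, $l\ge2$. It is separable and reflexive. Let $\mathcal Y^{(J)}$ be the sum of the blocks with $l\le J$.

Let $\beta_j=(j\log^2(ej))^{-s}$ and $\boldsymbol b=\boldsymbol\beta/\|\boldsymbol\beta\|_p$. Define

$$
f_N(x)=\big((\beta_jx_j)_{j\le N},\ (\beta_Nx_j)_{j\le N},\ 0\big),\qquad 
f_*=\frac1{4\|\boldsymbol\beta\|_p}\big(l^{-1}f_{2^l}\big)_{l\ge2}.
$$

The coefficient of $x_j$ has norm at most $2\beta_j$ in $f_N$, and hence at most $b_j/2$ in $f_*$. On $\mathcal R(\boldsymbol b)$ we have $\sum_jb_j|x_j|\le1+\|\boldsymbol b\|_1\le2$. Thus $f_*\in\mathcal H(\boldsymbol b)$. It is a bounded linear operator $\ell^1\to\mathcal Y_*$ evaluated at the input $(b_jx_j)_j$.

From now on, $N=2^l\in[C_0M,2C_0M]$, where $C_0$ is a large universal constant. For fixed $V$, the loss is a sum over blocks. The $l$th block of a minimizer, multiplied by $4l\|\boldsymbol\beta\|_p$, therefore solves

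$$
\min\{\|G-f_N\|_m^2:\ G\in V\otimes\mathcal Y_N\}. \tag{C.3}
$$

It suffices to bound the error of such a $G$ from below, since the rescaling costs one logarithm.

### C.2 Every training residual is large

Let $\varphi(x)=(\beta_jx_j)_{j\le N}$. For $I\subseteq\{1,\dots,m\}$ and $G\in V\otimes\mathbb R^N$, put

$$
Q_I(G)=\sum_{i\in I}\|G(X_i)-\varphi(X_i)\|_r^2 .
$$

Write $Q$ for the sum over all samples. For $1<r\le2$, we have by [5]

$$
\|z+z'\|_r^2+\|z-z'\|_r^2\ge2\|z\|_r^2+2(r-1)\|z'\|_r^2 .
$$

If $G'$ minimizes $Q_I$, comparison with the midpoint of $G$ and $G'$ gives

$$
Q_I(G)-Q_I(G')\ge\mu\sum_{i\in I}\|G(X_i)-G'(X_i)\|_r^2,\qquad\mu=\frac1{2\log N}. \tag{C.4}
$$

Set $c_0=1/(20e^4)$ and $t=c_0N\beta_N/(6e\log N)$.

**Lemma C.1.** *With probability at least $1-m|\Phi|e^{-N}$, the following holds for all stable $V\in\Phi$. If $G^*$ minimizes $Q$, then $\|G^*(X_i)-\varphi(X_i)\|_r\ge2t$ for every $i$.*

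*Proof. Step 1: Distance to a fixed subspace.* Let $W\subset\mathbb R^N$ be a subspace of dimension at most $N/2$. Its $\ell^1$-ball of radius $2N$ has a $c_0N$-net of size at most $(5/c_0)^{N/2}$. A uniform point $\xi\in[-1,1]^N$ lies in a given $\ell^1$-ball of radius $2c_0N$ with probability at most $(2c_0N)^N/N!\le(2ec_0)^N$. Hence

$$
\mathbb P\big(\operatorname{dist}_1(\xi,W)\le c_0N\big)\le(2e\sqrt{5c_0})^N=e^{-N}. \tag{C.5}
$$

*Step 2: Leaving one sample out.* Fix $V$ and $i$. Let $I=\{i':i'\ne i\}$, and let $G'$ minimize $Q_I$. The fitted values $G'(X_{i'})$, $i'\in I$, are unique by (C.4), and they are measurable functions of $(X_{i'})_{i'\in I}$. Their span $W$ is thus independent of $X_i$ and has dimension at most $m\le N/2$.

Apply (C.5) to $\operatorname{diag}(\beta_j)^{-1}W$. Outside an event of probability $e^{-N}$,

$$
\operatorname{dist}_r(\varphi(X_i),W)\ge c_0N\beta_N/e=6t\log N .
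$$

We exclude these events for all $V$ and $i$.

Now let $V$ be stable. By (2.2), for scalar or vector-valued $g$ with components in $V$,

$$
3\|g(X_i)\|^2\le\sum_{i'\in I}\|g(X_{i'})\|^2. \tag{C.6}
$$

Applying this to $y^*(G')$, for each $y^*$ that annihilates $W$, shows that $G'(X_i)\in W$. Hence $\|G'(X_i)-\varphi(X_i)\|_r\ge6t\log N$.

*Step 3: Restoring the sample.* Put $\Delta=G^*-G'$ and $t_i=\|G^*(X_i)-\varphi(X_i)\|_r$. For $0<\kappa<1$, convexity and (C.4) give

$$
0\le Q(G^*-\kappa\Delta)-Q(G^*)\le-\kappa\mu\sum_{i'\in I}\|\Delta(X_{i'})\|_r^2+2\kappa t_i\|\Delta(X_i)\|_r+\kappa^2\|\Delta(X_i)\|_r^2 .
$$

Divide by $\kappa$, let $\kappa\to0$ and use (C.6). This gives $\|\Delta(X_i)\|_r\le2t_i/(3\mu)$. Consequently,

$$
6t\log N\le t_i+\|\Delta(X_i)\|_r\le3t_i\log N .\qquad∎
$$

### C.3 Every minimizer uses the resulting freedom

Let $A=(X_{ij})_{i\le m,\,j\le N}$. The rows of $\sqrt3A^\top$ are independent, centered, isotropic and uniformly subgaussian. Since $N\ge C_0m$, the covariance estimate [18, Thm. 4.6.1] gives

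$$
\|3N^{-1}AA^\top-I\|\le1/20 \tag{C.7}
$$

with probability at least $1-2e^{-cN}$, for a universal $c>0$. Let $\Omega$ be the event on which (C.7) and the conclusion of Lemma C.1 hold. Since $m|\Phi|\le e^M$, we have $\mathbb P(\Omega)\ge1-e^{-m}$ when $C_0$ is large enough.

**Lemma C.2.** *On $\Omega$, let $V\in\Phi$ be stable and let $G$ solve (C.3). Write $G-f_N=(z,w,v)$, as functions on $D$. Then:*

*(a) $\|z(X_i)\|_r\ge t$ for all $i$.*

*(b) If $h\in V$ and $|h(X_i)|\le\|z(X_i)\|_r$ for all $i$, then $\|v_{q'}-h\|_\infty\le e^{-N/3}$ for some $q'\in\Gamma$.*

*Proof.* Write $(z_i,w_i,v_i)$ for the residual at $X_i$. Comparison with $G=0$ gives

$$
\sum_i\big(\|z_i\|_r^2+\|w_i\|_2^2+\|v_i\|_\infty^2\big)\lesssim m. \tag{C.8}
$$

*Step 1: Decoupling.* Let $z_i^*$ and $w_i^*$ be the residuals obtained by fitting the first two components of $f_N$ separately, with losses $\|\cdot\|_r^2$ and $\|\cdot\|_2^2$. Then $\sum_i\|w_i^*\|_2^2\le mN\beta_N^2\le m$. Use these fits, together with $v=0$, as a competitor in (C.3). We obtain

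$$
\sum_i\big(\|z_i\|_r^2+\|w_i\|_2^2\big)\le\sum_i\big(\|z_i^*\|_r^2+\|w_i^*\|_2^2\big)+\eta m .
$$

By (C.4) and Pythagoras' theorem,

$$
\mu\sum_i\|z_i-z_i^*\|_r^2+\sum_i\|w_i-w_i^*\|_2^2\le\eta m. \tag{C.9}
$$

The right side is exponentially small in $N$, so Lemma C.1 implies (a).

*Step 2: The vectors $w_i$ distinguish the samples.* Let $P$ be the orthogonal projection of $\mathbb R^m$ onto $\{(g(X_i))_i:g\in V\}$. Stability gives $P_{ii}\le1/4$, and hence $|P_{ii'}|\le1/4$ for all $i,i'$. The $w_i^*$ are the rows of $-\beta_N(I-P)A$.

By (C.7), their Gram matrix, multiplied by $3/(N\beta_N^2)$, has diagonal entries at least $0.7$ and off-diagonal entries of modulus at most $0.3$. Using (C.9), we deduce that

$$
\|w_i\|_2\ge\beta_N,\qquad|\langle w_i,w_{i'}\rangle|\le\tfrac12\|w_i\|_2\|w_{i'}\|_2\quad(i\ne i'). \tag{C.10}
$$

*Step 3: A seminorm that selects $h$.* Put $y_i=h(X_i)$. By (C.8) and (C.10), we have $|y_i|\le K\|w_i\|_2$ for some $1\le K\lesssim\sqrt m/\beta_N$. Let $\bar w_i=w_i/\|w_i\|_2$ and $\sigma=1/(3K)$, and define

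$$
q(w,y)=\frac12\max_{i}\Big(|\langle\bar w_i,w\rangle|+\sigma\Big|y-\frac{y_i}{\|w_i\|_2}\langle\bar w_i,w\rangle\Big|\Big).
$$

Then $q\in\mathcal Q_N$. At $(w_i,y_i)$, the $i$th term of the maximum equals $\|w_i\|_2$. By (C.10), every other term is at most $(\frac12+\frac32\sigma K)\|w_i\|_2=\|w_i\|_2$. Thus $q(w_i,y_i)=\|w_i\|_2/2$. Keeping only the $i$th term, we get

$$
q(w_i,y)^2\ge q(w_i,y_i)^2+\frac{\sigma^2}4|y-y_i|^2,\qquad\forall y\in\mathbb R. \tag{C.11}
$$

Choose $q'\in\Gamma$ as in (C.1). The third component of $f_N$ is zero, so $v_{q'}\in V$, and we may replace this coordinate of $G$ by $h$. Since $|y_i|\le\|z_i\|_r$, the replacement does not increase the maximum in (C.2) at any sample. Minimality of $G$ therefore gives

$$
\sum_iq'(w_i,v_{q'}(X_i))^2\le\sum_iq'(w_i,y_i)^2 .
$$

By (C.1) and (C.8), replacing the seminorm $q'$ by $q$ changes each side by $O(\eta m)$. Hence (C.11) yields $\sum_i|v_{q'}(X_i)-h(X_i)|^2\lesssim K^2\eta m$. Since $K$ is at most polynomial in $N$, stability gives (b). ∎

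### C.4 Final arguments

Work on $\Omega$, with the notation of Lemma C.2. Write $z_j(x)=\beta_j(g_j(x)-x_j)$ for the coordinates of the function $z$, where $g_j\in V$.

*Step 1: The Pettis error.* The coordinate functionals of $z$ and $v$ have norm at most one, and $\beta_1=1$. If $\|g_1-x_1\|_{L^2_\varrho}\ge1/4$, the claim is immediate.

Otherwise $\|g_1\|_{L^2_\varrho}\ge1/\sqrt3-1/4\ge1/4$. Let $h=tg_1/2$. Since $t\le1$, Lemma C.2(a) gives

$$
|h(X_i)|\le\tfrac t2\big(1+\|z(X_i)\|_r\big)\le\|z(X_i)\|_r .
$$

By Lemma C.2(b), $|||G-f_N|||\ge t/8-e^{-N/3}\ge N^{1-s}/\log^CN$.

*Step 2: The pointwise error.* Let

$$
n=\Big\lceil\big(\sqrt{2\log(8m)}/t\big)^{1/(s-1/2)}\Big\rceil .
$$

Up to log terms, $n$ equals $N^{(s-1)/(s-1/2)}$. In particular, $n\le N$ and $n\to\infty$. Moreover,

$$
\beta_n\sqrt{2n\log(8m)}\le t,\qquad n\beta_n\ge N^{-\gamma}/\log^CN .
$$

Keep the sample fixed. By Hoeffding's inequality and a union bound, the points $x$ with

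$$
\max_i\Big|\sum_{j\le n}x_jX_{ij}\Big|\le\sqrt{2n\log(8m)},\qquad\sum_{j\le n}x_j^2\ge n/4
$$

form a set of measure at least $1/2$. For such an $x$, define $h_x=\frac{\beta_n}{2e}\sum_{j\le n}x_jg_j\in V$. For every $x'\in D$,

$$
\Big|h_x(x')-\frac{\beta_n}{2e}\sum_{j\le n}x_jx_j'\Big|\le\frac{\|z(x')\|_1}{2e}\le\frac{\|z(x')\|_r}2 .
$$

Taking $x'=X_i$ and using Lemma C.2(a) gives $|h_x(X_i)|\le\|z(X_i)\|_r$. Thus Lemma C.2(b) applies to $h_x$. Taking $x'=x$, we conclude that

$$
\|v(x)\|_\infty\ge h_x(x)-e^{-N/3}\ge\frac{n\beta_n}{8e}-\frac{\|z(x)\|_r}2-e^{-N/3}.
$$

By (C.2), $\frac32\|G(x)-f_N(x)\|\ge n\beta_n/(8e)-e^{-N/3}$. Since $N\asymp M$, the theorem follows. ∎

## D Proof of Theorem 4.2

*Step 1: Setup.* We recall the construction in [1, §§D.4, D.5, D.8], where one may assume that $\delta\le1/5$. It uses a number $k\asymp m/\log^4m$ and an index set $\Lambda$ with $\log|\Lambda|\lesssim\log^2m$. This set contains the indices of the linear polynomials $\sqrt3x_j$, $j\le k$. The architecture consists of the spaces

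$$
V_S=\operatorname{span}\{\widetilde\Psi_\nu:\nu\in S\},\qquad S\subseteq\Lambda,\qquad\sum_{\nu\in S}u_\nu^{2/\delta}\le k,
$$

where the tanh DNNs $\widetilde\Psi_\nu$ satisfy $\|\widetilde\Psi_\nu-\Psi_\nu\|_\infty\le2^{-m}$. It is shown there that, with probability at least $1-\epsilon/2$, one has $\|\sum_Sa_\nu\Psi_\nu\|_m\gtrsim\|a\|_2$ for all such $S$ and all $a\in\mathbb R^S$.

On this event, $\|g\|_\infty\lesssim\sqrt k\|g\|_m$ on every $V_S$, so all these spaces are stable. Also $\log|\Phi|\lesssim k\log^2m$, so $M\le2m$. The Pettis bound now follows from Theorem 4.1. For the second bound, we first show that training must select a large set $S$.

*Step 2: Low-rank fits have large loss.* Let $n\le m$ be large and let $\kappa=\lfloor c_1n\rfloor$, where $c_1>0$ is a small universal constant. Warren's bound [4] states that $a$ polynomials of degree at most $d$ in $a'\le a$ real variables have at most $(8eda/a')^{a'}$ sign patterns in $\{-1,0,1\}^a$.

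The entries of an $m\times n$ matrix of rank at most $\kappa$ are quadratic polynomials in $2\kappa m$ variables. Such matrices therefore have at most $(8en/\kappa)^{2\kappa m}\le e^{mn/64}$ sign patterns.

For a fixed pattern $(\sigma_{ij})$, the variables $|X_{ij}|\mathbf 1\{\sigma_{ij}X_{ij}\le0\}$ are independent, lie in $[0,1]$ and have mean at least $1/4$. By Hoeffding's inequality, their sum is below $mn/8$ with probability at most $e^{-mn/32}$. Each is a lower bound for $|X_{ij}-B_{ij}|$ when $B$ has that pattern. Hence, with probability at least $1-e^{-mn/64}$,

$$
\sum_{i\le m,\,j\le n}|X_{ij}-B_{ij}|\ge mn/8\qquad\text{whenever }\operatorname{rank}B\le\kappa. \tag{D.1}
$$

*Step 3: Every minimizer uses many features.* Let $k'=\lfloor3^{-1/\delta}k\rfloor$. The first $k'$ linear polynomials form an admissible set. Take as a competitor the emulated truncation of $f_*$ to these variables.

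Before rescaling, its error in a block $\mathcal Y_{N'}$ is $O(2^{-m})$ if $N'\le k'$. Otherwise it is at most $C_1k'\beta_{k'}$, because $\sum_{j>k'}\beta_j\le k'\beta_{k'}/(s-1)$.

For $n\le k'$ we have $n\beta_n\ge(k'/n)^{s-1}k'\beta_{k'}$. We may therefore fix $n\le k'$ with $n\asymp k$ and

$$
n\beta_n/(8e)\ge2C_1k'\beta_{k'} .
$$

Assume that (D.1) holds for this $n$, and that $\Omega$ and the event in Step 1 occur. For large $m$, this has probability at least $1-\epsilon$.

Suppose that a minimizer lies in $V_S\otimes\widetilde{\mathcal Y}$ with $|S|\le\kappa$. In each decoded block with $N'>k'$, apply (D.1) to the matrix $(g_j(X_i))$, with $g_j$ as in §C.4. The discrete error in that block is at least $n\beta_n/(8e)$, which is at least twice the bound for the competitor.

The competitor thus improves every such block. Its gain in the block $\mathcal Y_N$ alone is at least a fixed negative power of $m$, whereas its total loss in the blocks with $N'\le k'$ is $O(4^{-m})$. This contradicts minimality. Hence $|S|\ge c_2k$ for some $c_2=c_2(p,\delta)>0$.

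*Step 4: Final arguments.* Let $d=\lceil2/c_2\rceil$ and $S'=\{\nu\in S:u_\nu^{2/\delta}\le d\}$. Then $|S'|\ge c_2k/2$, and every $\nu\in S'$ satisfies $\deg\Psi_\nu\le u_\nu^2\le d$. Define

$$
K(x,x')=\sum_{\nu\in S'}\Psi_\nu(x)\Psi_\nu(x').
$$

The function $K(x,x)$ has mean $|S'|$ and is bounded by $d|S'|$. It is therefore at least $|S'|/2$ on a set of measure at least $1/(2d)$.

By [10], polynomials $P$ of degree at most $d$ satisfy $\|P\|_{L^\alpha_\varrho}\le(C\alpha)^d\|P\|_{L^2_\varrho}$ for $\alpha\ge2$, with $C$ independent of the number of variables. We have $\|K(\cdot,X_i)\|_{L^2_\varrho}\le\sqrt{dk}$. Set $\alpha=\log(4dm)$ and $B=e(C\alpha)^d\sqrt{dk}$. Markov's inequality and a union bound give

$$
\varrho\{x:\max_i|K(x,X_i)|>B\}\le me^{-\alpha}=1/(4d).
$$

On a set of measure at least $1/(4d)$, we thus have both $K(x,x)\ge c_2k/4$ and $\max_i|K(x,X_i)|\le B$. For such an $x$, let

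$$
h_x=\frac t{B+1}\sum_{\nu\in S'}\Psi_\nu(x)\widetilde\Psi_\nu\in V_S .
$$

The sum differs uniformly from $K(x,\cdot)$ by at most $\sqrt d\,k2^{-m}\le1$. Hence $|h_x(X_i)|\le t$ for all $i$. By Lemma C.2, the rescaled block $G$ of the minimizer satisfies

$$
\|G(x)-f_N(x)\|\ge h_x(x)-e^{-N/3}\ge\frac{t(c_2k/4-1)}{B+1}-e^{-N/3}\ge\frac{m^{3/2-s}}{\log^Cm}.
$$

Undoing the rescaling in §C.1 completes the proof. ∎
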